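# Lower Bounds for Particle-based Variational Inference with Smooth Functional Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned functional gradient flow (PFG) moves particles along a neural network fitted to the Wasserstein gradient. Its exponential convergence guarantee assumes that the particle density keeps an $L$-Lipschitz score and that the network captures a fixed fraction of the gradient. We show that in high dimension the first assumption severely limits the second. We work in the population limit, with preconditioner $H\succeq I$ and any function class of pseudo-dimension $P$ fixed before the target. Reaching a small constant total variation error by time $T$, from a Gaussian start and through densities with $L$-Lipschitz scores, requires $PLT\ge d^{c\sqrt d}$ on some log-concave target of condition number at most four. For the Gaussian target and a worst-case smooth start, it requires $PLT\ge e^{cd}$. No bound is placed on the weights, on the Lipschitz constant of the network, or on how often it changes. Conversely, under the same smoothness assumption and a log-Sobolev inequality, one neuron reaches error $\varepsilon\le1/d$ in time $\varepsilon^{-O(d)}$ when the other parameters are polynomial in $1/\varepsilon$. Our lower bound in this range is $\varepsilon^{-\Omega(d)}$.

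## 1 Introduction

Particle-based variational inference (VI) samples from a density $p_*$ on $\mathbb R^d$ by transporting an initial density along a deterministic velocity field $g_t$. Write $v_t=\nabla\ln(p_*/p_t)$ for the Wasserstein gradient direction and $D(t)=\mathrm{KL}(p_t\|p_*)$. With infinitely many particles,

$$
\partial_tp_t=-\nabla\cdot(p_tg_t),\qquad D(t)=D(0)-\int_0^t\mathbb E_{p_u}[g_u\cdot v_u]\,du. \tag{1}
$$

Stein variational gradient descent (SVGD) takes $g_t$ from a kernel space (Liu & Wang, 2016). Motivated in part by the curse of dimensionality of kernels, Dong et al. (2023) proposed PFG, which takes $g_t$ from a general class $\mathcal F$ by minimizing

$$
J_t(f)=\mathbb E_{p_t}\big[\tfrac12f^\top H_tf-f\cdot v_t\big]. \tag{2}
$$

Their Theorem 1 gives a dimension-free exponential rate for log-Sobolev targets. Two of its hypotheses concern the whole trajectory: the densities $p_t$ stay smooth, and $\mathcal F$ approximates $H_t^{-1}v_t$ with relative error bounded away from one. Universal approximation is offered in support of the second. This leaves open how large the network must be, and whether a better analysis could remove the hypothesis.

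Exhibiting one gradient that is hard to approximate does not settle these questions. The flow might move to a density with an easier gradient. It also composes infinitely many networks in finite time, so its parameters cannot be counted. Replacing it by finitely many steps through Grönwall's inequality loses a factor exponential in time, and is impossible without a Lipschitz bound on the networks.

**Contributions.** We prove that smoothness of the *densities* limits the information a flow can carry, however rough its velocity is. The number of bits is linear in the pseudo-dimension and polynomial in time, energy, dimension and smoothness (Theorem 1). Combined with a packing due to Baliga (2026), this gives a $d^{c\sqrt d}$ lower bound for smooth PFG trajectories on well-conditioned targets. An elementary packing gives $e^{cd}$ for worst-case starts (Theorem 2). We also prove an upper bound for smooth trajectories that needs no approximation hypothesis (Theorem 3). Finally, we give a lower bound for the discrete update that needs no smoothness (Proposition 2).

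## 2 Analysis

**Notations.** The standard Gaussian density is $\gamma$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The letters $c,C$ denote positive absolute constants, and "large" means larger than an absolute constant. A density is *$L$-smooth* if it is positive, has a finite second moment, and has an $L$-Lipschitz score $\nabla\ln p$. Our class of targets is

$$
\mathcal P_d=\big\{p:\ \tfrac12I\preceq-\nabla^2\ln p\preceq2I,\ \ \mathbb E_p|x|^2\le2d\big\}.
$$

**Function classes.** Throughout, $\mathcal F$ is a class of Borel vector fields containing $0$. It has *size* $P\ge1$ if each coordinate class $\{f_i:f\in\mathcal F\}$ has pseudo-dimension at most $P$. A feedforward ReLU or sigmoid architecture with $W$ weights, counted without sharing, has size $CW^4$, whatever its depth and however large its weights (Anthony & Bartlett, 1999, Theorem 8.14).

**Flows.** A minimizer of (2) may be non-unique and may switch infinitely fast, so we allow mixtures. An *$\mathcal F$-flow* on $[0,T]$ is a weakly continuous curve of densities solving the continuity equation in distributions, with

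$$
g_t=\int_0^1f_{t,\omega}\,d\omega,\qquad f_{t,\omega}\in\mathcal F,\qquad 
\mathcal E:=\int_0^T\!\!\int_0^1\mathbb E_{p_t}|f_{t,\omega}|^2\,d\omega\,dt<\infty.
$$

Here $f$ is jointly measurable, and $\mathcal E$ is the *energy*. In an ordinary flow, $f_{t,\omega}$ does not depend on $\omega$.

A *PFG trajectory* is an $\mathcal F$-flow satisfying (1) in which every $f_{t,\omega}$ minimizes $J_t$ over $\mathcal F$. We fix the unit of time by requiring $H_t\succeq I$. The preconditioner may otherwise depend on time and on the target.

We keep the labels of Dong et al. for the following assumptions.

**[A₂]** Every $p_t$, and $p_*$, is $L$-smooth.

**[A₃]** For some $\alpha<1$ and every $t$, some $f\in\mathcal F$ satisfies $\mathbb E_{p_t}\|f-H_t^{-1}v_t\|_{H_t}^2\le\alpha\,\mathbb E_{p_t}\|v_t\|_{H_t^{-1}}^2$, where $\|x\|_H^2=x^\top Hx$.

**[A₄]** The target satisfies a log-Sobolev inequality with constant $\mu$, so that $2\mu D(t)\le\mathbb E_{p_t}|v_t|^2$.

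Our lower bound uses only one property of PFG. Since $J_t(f_{t,\omega})\le J_t(0)=0$, equation (1) gives

$$
\mathcal E\le2D(0). \tag{3}
$$

The same holds for any inexact solver that returns a nonpositive value of (2). Without smoothness, this energy budget is a weak restriction.

**Example 1.** *Let $\mathcal F$ be the two-layer ReLU networks of width $2d$. For every $p_*\in\mathcal P_d$ and $0<\varepsilon<1$, some $\mathcal F$-flow from $\gamma$ satisfies (3) and has $\mathrm{TV}(p_T,p_*)\le\varepsilon$ at $T=6d^2/\varepsilon^3$.*

This flow shrinks the density almost to a point, rearranges it at negligible cost, and expands it again. We do not claim that it is a PFG trajectory. Its intermediate densities have no uniform smoothness bound, and we show next that this cannot be avoided.

### 2.1 Information carried by a smooth flow

We compare two flows in the Le Cam divergence

$$
\Delta(p,q)=\int\frac{(p-q)^2}{2(p+q)},\qquad \mathrm{TV}^2\le\Delta\le\mathrm{TV}.
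$$

**Proposition 1.** *Let $p_t,q_t$ be $\mathcal F$-flows of $L$-smooth densities, with velocities $g_t,g_t'$. Then*

$$
\Delta(p_T,q_T)-\Delta(p_0,q_0)=\int_0^T\!\!\int(g_t-g_t')\cdot Y_t\,dx\,dt,\qquad 
Y_t=\frac{4p_t^2q_t^2}{(p_t+q_t)^3}\nabla\ln\frac{p_t}{q_t}.
$$

The velocities enter linearly and are not differentiated. Moreover, smoothness of the densities makes $Y_t$ Hölder continuous in time. Only short time averages of the velocities therefore matter, and each average can be described approximately by a few networks. This gives our main technical result.

**Theorem 1.** *Let $\mathcal F$ have size $P$, let $T>0$, and let $\Lambda\ge d$ be large. Consider all $\mathcal F$-flows on $[0,T]$ such that every $p_t$ is $\Lambda$-smooth, $T\mathcal E\le\Lambda$, and $\mathbb E_{p_0}|x|^2\le\Lambda$. They can be partitioned into at most $\exp(P\Lambda^{200})$ classes so that any two flows in the same class satisfy*

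$$
|\Delta(p_T,q_T)-\Delta(p_0,q_0)|\le1/\Lambda.
$$

Within a class, flows that start together end close together, and flows that start apart end apart. Each direction yields a lower bound.

### 2.2 Convergence analysis

For an accuracy $\varepsilon$, put

$$
N=\binom{d+k}{k},\qquad k=\lceil\sqrt d/\varepsilon\rceil.
$$

For fixed $\varepsilon$ we have $N=d^{\Theta(\sqrt d)}$. For $\varepsilon\le1/d$ we have $N\ge(k/d)^d\ge\varepsilon^{-d/2}$.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0,L_0>0$ such that the following holds for large $d$. Let $\mathcal F$ have size $P$, and let $L,T\ge1$.*

*(a) Let $0<\varepsilon\le\varepsilon_0$ and $PLT\le N^c$. There is a target $p_*\in\mathcal P_d$ such that no $\mathcal F$-flow of $L$-smooth densities that starts at $\gamma$ and satisfies (3) reaches $\mathrm{TV}(p_t,p_*)\le\varepsilon$ by time $T$.*

*(b) Let $p_*=\gamma$ and $PLT\le e^{cd}$. There is an $L_0$-smooth density $p_0$ with $D(0)\le3d$ such that no $\mathcal F$-flow of $L$-smooth densities that starts at $p_0$ and satisfies (3) reaches $\mathrm{TV}(p_t,\gamma)\le1/100$ by time $T$.*

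*In particular, both statements apply to PFG trajectories satisfying* [A₂].

In both settings, the exact Wasserstein gradient flow reaches constant accuracy in time $O(\ln d)$. With a network of polynomial size, PFG must either take superpolynomial time or pass through a density whose score has a superpolynomial Lipschitz constant. No choice of preconditioner $H_t\succeq I$ changes this.

**Remark.** In part (a), $\mathcal F$ is fixed before the target. This excludes the variant in the appendix of Dong et al. that adds a multiple of $\nabla\ln p_*$ to the network. Part (b) covers that variant, because its target is known when $\mathcal F$ is chosen.

**Corollary 1.** *Let $d$ be large, let $\mathcal F$ have size $P$, and let $I\preceq H_t\preceq\kappa I$. Suppose that every $p_*\in\mathcal P_d$ admits a PFG trajectory from $\gamma$ that reaches accuracy $\varepsilon_0$ and satisfies* [A₂] *and* [A₃] *until then, with constants $L,\alpha$. Then*

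$$
\frac{PL\kappa}{1-\alpha}\ge d^{c\sqrt d}.
$$

*If the hypothesis holds instead for $p_*=\gamma$, accuracy $1/100$, and every $L_0$-smooth start with $D(0)\le3d$, the lower bound is $e^{cd}$.*

Thus, when $P$, $L$ and $\kappa$ are polynomial in $d$, the factor $1-\alpha$ in the rate of Dong et al. is at most $d^{-c\sqrt d}$ in the worst case over $\mathcal P_d$.

## 3 PFG without the Approximation Assumption

### 3.1 An upper bound with one neuron

Let $\mathcal F_1=\{a\,\sigma(w\cdot x+b):a,w\in\mathbb R^d,\ b\in\mathbb R\}$, where $\sigma$ is the logistic sigmoid.

**Theorem 3.** *Let $\mathcal F\supseteq\mathcal F_1$ and $I\preceq H_t\preceq\kappa I$. Let $\Lambda\ge\max\{d,L,\kappa,1/\mu,D(0),1/\varepsilon\}$ be large. Every PFG trajectory on $[0,\Lambda^{100d}]$ satisfying* [A₂] *and* [A₄] *has $\mathrm{TV}(p_t,p_*)\le\varepsilon$ at some time.*

Take $\varepsilon\le1/d$, with $L$ and $\kappa$ polynomial in $1/\varepsilon$. On $\mathcal P_d$, a one-neuron trajectory from $\gamma$ that stays smooth arrives within time $\varepsilon^{-O(d)}$. By Theorem 2(a), even a class of size $\varepsilon^{-cd/4}$ needs time $\varepsilon^{-\Omega(d)}$ on some target. In the setting of Theorem 2(b), with $L$ and $\kappa$ polynomial in $d$, the two bounds are $e^{\Omega(d)}$ and $e^{O(d\ln d)}$.

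Like the theorem of Dong et al., Theorem 3 assumes that the trajectory exists and stays smooth. We do not prove these properties.

### 3.2 Discrete update

With finitely many steps, parameters can be counted and smoothness is unnecessary. Let $X_0\sim\gamma$ and $X_{j+1}=X_j+\eta_jf_{\theta_j}(X_j)$, where $f_\theta$ has a fixed ReLU or sigmoid architecture with $W\ge d$ weights.

**Proposition 2.** *Let $d$ be large, $0<\varepsilon\le\varepsilon_0$, and $KW\le N^c$. There is $p_*\in\mathcal P_d$ such that $\mathrm{TV}(\mathrm{Law}(X_K),p_*)>\varepsilon$ for every deterministic choice of weights and step sizes.*

This applies to a fresh sample sent through the composed updates, conditionally on any training run. It says nothing as $K\to\infty$, which is the regime covered by Theorem 2.

## 4 Related Works

**Functional gradient samplers.** Neural velocity fields were used by di Langosco et al. (2021). The guarantees of Dong et al. (2023) and Cheng et al. (2023) assume that the network approximates the gradient along the trajectory. Zhang et al. (2024) analyze a variant with Gaussian perturbations. For SVGD, Duncan et al. (2023) identify obstructions to exponential convergence, and Chizat et al. (2026) prove local polynomial rates. Those analyses use a fixed kernel, whereas our classes may adapt their features arbitrarily.

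**Lower bounds for neural transport.** The closest result we know is due to Dogariu & Bruna (2026). They show that two-layer networks can need width $d^{\Omega(\varepsilon^{-4/5})}$ to approximate the drift of the denoising path to $L^2$ error $\varepsilon$. Their targets have small generators, which ours do not. Our bound is superpolynomial at fixed accuracy, and covers all depths and all smooth paths within the energy budget.

Koehler et al. (2021) use counting arguments for flows of finite depth, and Proposition 2 is in that tradition. Ruiz-Balet & Zuazua (2023) prove approximate controllability and bound the controls from below by an entropy gap. Marzouk et al. (2023) bound the complexity of neural flows through $C^1$ covers of the velocity. Quantitative stability theory for the continuity equation likewise assumes regularity of the velocity (Seis, 2016).

**Borrowed ingredients.** The packing of $\mathcal P_d$, and with it the quantity $N$, comes from Baliga (2026), who studies sample complexity. Bump families like that of Lemma 4 appear there and in He & Zhang (2025). The KL analogue of Proposition 1 is standard (Albergo et al., 2023). We use $\Delta$ because its weight is dominated by both densities. The sparsification step is Maurey's argument (Pisier, 1981).

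## 5 Conclusion

For networks of polynomial size, the approximation hypothesis in the PFG guarantee can neither be verified with useful constants on all well-conditioned targets nor removed, as long as the densities stay polynomially smooth. At high accuracy, the worst-case time for smooth trajectories has an exponent linear in $d$, and one neuron already attains that order.

The hard instances come from counting, and our constants are far from optimal. At constant accuracy on $\mathcal P_d$, a gap remains between $d^{\Omega(\sqrt d)}$ and $d^{O(d)}$. It is also open whether exact continuous-time PFG can escape Theorem 2 by losing smoothness. Example 1 shows that the energy budget alone cannot decide this.

## References

- M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.
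- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
- Z. Cheng, S. Zhang, L. Yu, C. Zhang. Particle-based variational inference with generalized Wasserstein gradient flow. arXiv:2310.16516, 2023.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- N. De Ponti, A. Mondino. Sharp Cheeger–Buser type inequalities in RCD(K,∞) spaces. *J. Geom. Anal.*, 2021.
- L. di Langosco, V. Fortuin, H. Strathmann. Neural variational gradient descent. arXiv:2107.10731, 2021.
- E. Dogariu, J. Bruna. Barron optimal transport I: generative modeling. arXiv:2610.10875, 2026.
- H. Dong, X. Wang, Y. Lin, T. Zhang. Particle-based variational inference with preconditioned functional gradient flow. *ICLR*, 2023. arXiv:2211.13954.
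- A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR*, 2023.
- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. *COLT*, 2025.
- F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- M. Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surveys in Differential Geometry* IX, 2004.
- Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.
- Y. Marzouk, Z. Ren, S. Wang, J. Zech. Distribution learning via neural differential equations: a nonparametric statistical perspective. arXiv:2309.01043, 2023.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
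- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- D. Ruiz-Balet, E. Zuazua. Control of neural transport for normalizing flows. arXiv:2307.07817, 2023.
- C. Seis. A quantitative theory for the continuity equation. arXiv:1602.02931, 2016.
- S. Zhang, Z. Cheng, C. Zhang. Semi-implicit functional gradient flow for efficient sampling. arXiv:2410.17935, 2024.

## Appendix A. Proofs

### A.1 Preliminaries

Matrices carry the operator norm. We write $[x]_M$ for $x$ with each coordinate clipped to $[-M,M]$, and $\varphi_\tau$ for the density of $\mathcal N(0,\tau^2I)$. For scalar or vector $h\in W^{1,1}$,

$$
\|h-h*\varphi_\tau\|_1\le\tau\sqrt d\,\|\nabla h\|_1,\qquad
\|\nabla\varphi_\tau\|_1\le\frac{\sqrt d}{\tau},\qquad
\|\nabla^2\varphi_\tau\|_1\le\frac{d+1}{\tau^2}. \tag{4}
$$

Along an $\mathcal F$-flow, the Wasserstein distance satisfies $\mathcal W_2(p_t,p_0)\le\sqrt{T\mathcal E}$ (Ambrosio et al., 2005, Theorem 8.3.1). Hence

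$$
(\mathbb E_{p_t}|x|^2)^{1/2}\le(\mathbb E_{p_0}|x|^2)^{1/2}+\sqrt{T\mathcal E}. \tag{5}
$$

We use the bound of Haussler (1995). For any probability measure $\nu$ and $0<\zeta\le M$, a class of $[-M,M]$-valued functions of pseudo-dimension at most $P$ has a $\zeta$-cover in $L^1(\nu)$, drawn from the class, of cardinality at most

$$
e(P+1)(4eM/\zeta)^P. \tag{6}
$$

Neither clipping nor multiplication by a fixed positive scalar increases pseudo-dimension.

**Lemma 1.** *If $p$ is $L$-smooth with score $s$, then*

$$
\mathbb E_p|s|^2\le Ld,\qquad \mathbb E_p|s|^4\le3L^2d^2,\qquad \|\nabla^2p\|_1\le2Ld,\qquad p\le(L/2\pi)^{d/2}.
$$

*Proof.* Apply $\mathbb E_p[s\cdot V]=-\mathbb E_p[\nabla\cdot V]$ to $V=s$ and $V=|s|^2s$. Their divergences are bounded in absolute value by $Ld$ and $L(d+2)|s|^2$.

To justify the integration by parts, insert a cutoff whose gradient is $O(1/R)$ and is supported in $R\le|x|\le2R$. There $|s|/R$ is bounded uniformly in $R\ge1$. The extra term is therefore at most a fixed multiple of $\mathbb E_p[(1+|s|^2)\mathbf 1_{|x|\ge R}]$, which tends to zero.

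The third bound follows from $\nabla^2p=p(ss^\top+\nabla s)$. For the fourth, integrate $p(x+z)\ge p(x)\exp(s(x)\cdot z-L|z|^2/2)$ over $z$. ∎

### A.2 Proof of Example 1

If $\mathrm{TV}(\gamma,p_*)\le\varepsilon$, use the zero field. Otherwise Pinsker's inequality gives $D(0)\ge2\varepsilon^2$.

Ruiz-Balet & Zuazua (2023) prove that single-neuron ReLU fields with piecewise constant weights can steer any density arbitrarily close in $L^1$ to any other, in unit time. Take such fields $f_t$ steering $\gamma$ to a density $q$ with $\mathrm{TV}(q,p_*)\le\varepsilon/2$. Their energy $A$ is finite, since the fields are Lipschitz. Choose $0<\lambda<1$ with $\lambda^2A\le1$, and put $M^2=4d/\varepsilon$. Run three stages, each for unit time.

1. Use $(\dot\ell/\ell)x$, where $\ell$ decreases linearly from $1$ to $\lambda$. The energy is at most $d$.
2. Use $\lambda f_t(x/\lambda)$. The energy is at most $1$.
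3. Use $(\dot\ell/\ell)[x]_{\ell M}$, where $\ell$ increases linearly from $\lambda$ to $1$. The energy is at most $M^2d$.

All these fields lie in $\mathcal F$. The final law is the image of $q$ under a map that fixes every point of $[-M,M]^d$. Its distance from $p_*$ is at most $\varepsilon/2+2d/M^2=\varepsilon$.

The total energy is at most $6d^2/\varepsilon$. Slowing the flow to duration $T=6d^2/\varepsilon^3$ multiplies it by $3/T$, which gives $\mathcal E\le3\varepsilon^2\le2D(0)$. ∎

### A.3 Proof of Proposition 1

Let $\Phi(p,q)=pq/(p+q)$ and $r=q/(p+q)$. Then $\Delta=1-2\int\Phi$, and

$$
\partial_p\Phi=r^2,\qquad \partial_q\Phi=(1-r)^2,\qquad \nabla r=r(1-r)\nabla\ln(q/p).
$$

The two continuity equations give

$$
\frac{d}{dt}\Delta=-2\int\big[pg\cdot\nabla(r^2)+qg'\cdot\nabla((1-r)^2)\big]=\int(g-g')\cdot Y,
$$

because $pr^2(1-r)=qr(1-r)^2=p^2q^2/(p+q)^3$.

We now justify this calculation for weak solutions. By (5), the second moments are bounded uniformly in $t$. So is $|\nabla\ln p_t(0)|\le\sqrt{Ld}+L\,\mathbb E_{p_t}|x|$, and some fixed ball carries at least half the mass at all times. On every ball, therefore, $p_t$ and $q_t$ are uniformly Lipschitz and uniformly bounded above and away from zero. The fluxes $pg$ and $qg'$ are locally square integrable in space and time.

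Mollify both equations in space with a compactly supported kernel, and apply the chain rule to $\int\chi\Phi$ for a smooth cutoff $\chi$. The mollified densities converge locally uniformly, and their gradients and fluxes converge locally in $L^2$. The identity with $\chi$ thus passes to the limit.

Finally let $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$. The term containing $\nabla\chi$ vanishes because the fluxes are integrable and $0\le r\le1$. The main term converges by dominated convergence, using finite energy, Lemma 1 and

$$
|Y|\le\min(p,q)\,\big(|\nabla\ln p|+|\nabla\ln q|\big). \tag{7}
$$

Inequality (7) holds since $4r^2(1-r)\le1$ and $4r(1-r)^2\le1$. ∎

### A.4 Proof of Theorem 1

Rescale time to $[0,1]$. This replaces $\mathcal F$ by $T\mathcal F$, which has the same size, and makes the energy at most $\Lambda$. By (5) and Lemma 1, every density that occurs satisfies

$$
\mathbb E_p|x|^2\le4\Lambda,\qquad p\le\Lambda^d. \tag{8}
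$$

Write $\langle h,Y\rangle=\int h\cdot Y\,dx$.

**Lemma 2.** *For any two of these flows, all $t,u\in[0,1]$, and every vector field $h$,*

$$
|\langle h,Y_t\rangle|\le4\Lambda\min\big\{\|h\|_{L^{4/3}(p_t)},\|h\|_{L^{4/3}(q_t)}\big\}, \tag{9}
$$

$$
\|Y_t-Y_u\|_1\le C\Lambda^3|t-u|^{1/12}. \tag{10}
$$

*Proof.* By (7), Lemma 1 and $p\min(1,q/p)^4\le q$,

$$
\|Y/p\|_{L^4(p)}\le\|\nabla\ln p\|_{L^4(p)}+\|\nabla\ln q\|_{L^4(q)}\le4\Lambda.
$$

The same holds with $p$ and $q$ exchanged, so Hölder's inequality gives (9).

For (10), let $h=p_t-p_u$. Then $h=-\nabla\cdot F$, where $F=\int_u^tp_sg_s\,ds$ satisfies $\|F\|_1\le\sqrt{\Lambda|t-u|}$. Split $h$ into $h-h*\varphi_\tau$ and $h*\varphi_\tau$, and in the second term move the derivatives onto $\varphi_\tau$. For $\tau\le1$, (4) and Lemma 1 give

$$
\|h\|_1+\|\nabla h\|_1\le C\Lambda^{5/2}\tau+C\Lambda^{3/2}\tau^{-2}|t-u|^{1/2}.
$$

Taking $\tau=|t-u|^{1/6}$ yields

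$$
\|p_t-p_u\|_1+\|\nabla p_t-\nabla p_u\|_1\le C\Lambda^3|t-u|^{1/6}, \tag{11}
$$

and likewise for $q$.

Since $r_tp_t=(1-r_t)q_t$, we have

$$
(p_u+q_u)(r_t-r_u)=r_t(p_u-p_t)-(1-r_t)(q_u-q_t).
$$

Hence $\int(p_u+q_u)|r_t-r_u|\le C\Lambda^3|t-u|^{1/6}$. By Cauchy–Schwarz, Lemma 1 and $|r_t-r_u|\le1$,

$$
\int|r_t-r_u|\,\big(|\nabla p_u|+|\nabla q_u|\big)\le C\Lambda^{5/2}|t-u|^{1/12}. \tag{12}
$$

Finally, $Y=4r^2(1-r)\nabla p-4r(1-r)^2\nabla q$. Both coefficients are bounded Lipschitz functions of $r\in[0,1]$, so (11) and (12) give (10). ∎

We now assign a label to each flow, using the parameters

$$
M=\Lambda^8,\qquad \delta=\Lambda^{-3},\qquad n=\lceil\Lambda^{23}\rceil,\qquad m=\lceil\Lambda^{162}\rceil.
$$

**Step 1: one dictionary for all densities.** Put

$$
R=\frac{6M\sqrt{d\Lambda}}{\delta},\qquad \zeta=\frac{\delta^2}{4Md(2R\Lambda)^d},
$$

and let $\nu$ be uniform on $[-R,R]^d$. Take a $\zeta$-cover in $L^1(\nu)$ of each coordinate class of $\{[f]_M:f\in\mathcal F\}$, and let $\mathcal G$ be the product of these covers. By (6),

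$$
\ln|\mathcal G|\le CPd^2\ln\Lambda.
$$

Every $b\in\mathcal G$ satisfies $|b|\le M\sqrt d$ everywhere.

Order $\mathcal G$, and let $b(f)$ be its first element within $\zeta$ of $[f]_M$ in every coordinate. For any $p$ satisfying (8), splitting into the cube and its complement gives

$$
\mathbb E_p\big|[f]_M-b(f)\big|^2\le2Md(2R\Lambda)^d\zeta+4M^2d\cdot\frac{4\Lambda}{R^2}\le\delta^2.
$$

Also $|f-[f]_M|\le|f|\mathbf 1_{|f|>M}$, so

$$
\|f-[f]_M\|_{L^{4/3}(p)}\le M^{-1/2}(\mathbb E_p|f|^2)^{3/4}.
$$

For a given flow, $b_{t,\omega}=b(f_{t,\omega})$ is measurable in $(t,\omega)$. Jensen's inequality and the energy bound give

$$
\int_0^1\!\!\int_0^1\|f_{t,\omega}-b_{t,\omega}\|_{L^{4/3}(p_t)}\,d\omega\,dt\le M^{-1/2}\Lambda^{3/4}+\delta\le2\Lambda^{-3}. \tag{13}
$$

**Step 2: sparse time averages.** Divide $[0,1]$ into $m$ equal intervals $I_j$ with left endpoints $t_j$. The average

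$$
\bar b_j=m\int_{I_j}\!\int_0^1b_{t,\omega}\,d\omega\,dt
$$

is a convex combination of elements of $\mathcal G$. Draw $n$ independent elements according to its weights. Their mean has expected squared $L^2(p_{t_j})$ distance at most $M^2d/n$ from $\bar b_j$. Some mean $\beta_j$ of $n$ elements of $\mathcal G$ therefore satisfies

$$
\|\bar b_j-\beta_j\|_{L^2(p_{t_j})}\le M\sqrt{d/n}\le\Lambda^{-3}. \tag{14}
$$

Label the flow by $(\beta_1,\dots,\beta_m)$. For large $\Lambda$, the number of labels is at most $|\mathcal G|^{mn}\le\exp(P\Lambda^{200})$.

**Step 3: flows with the same label.** Let $p$ and $q$ share a label, and form $Y_t$ from this pair. Then

$$
\begin{aligned}
\int_0^1\langle g_t,Y_t\rangle\,dt-\frac1m\sum_j\langle\beta_j,Y_{t_j}\rangle
={}&\int_0^1\!\!\int_0^1\langle f_{t,\omega}-b_{t,\omega},Y_t\rangle\,d\omega\,dt\\
&+\sum_j\int_{I_j}\!\int_0^1\langle b_{t,\omega},Y_t-Y_{t_j}\rangle\,d\omega\,dt\\
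&+\frac1m\sum_j\langle\bar b_j-\beta_j,Y_{t_j}\rangle.
\end{aligned}
$$

In absolute value, the first term is at most $8\Lambda^{-2}$ by (9) and (13). The second is at most $CM\sqrt d\,\Lambda^3m^{-1/12}\le C\Lambda^{-2}$ by (10). The third is at most $4\Lambda^{-2}$ by (9) and (14).

The same estimate holds for $g'$, using the $q_t$ norm in (9). The sum $\frac1m\sum_j\langle\beta_j,Y_{t_j}\rangle$ is common to the two flows and cancels. Proposition 1 now bounds the change in $\Delta$ by $C\Lambda^{-2}\le1/\Lambda$. ∎

### A.5 Two packings

We use Proposition 48 of Baliga (2026), with its parameter $\theta=1/2$ and without its moment-matching conclusion. It gives absolute constants $a_0,c_0,c,C>0$ with the following property. Let $d$ be large, let $k'\ge\sqrt d/2$ be an integer, and let $0<a\le a_0$ satisfy $ak'\le c_0\sqrt d$. Put

$$
\rho=\begin{cases}(2k'/d)^{k'/2},&k'\le d/8,\\ (1+k'/(2d))^{-d/2},&k'>d/8.\end{cases}
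$$

Then there are at least $e^{c/\rho}$ densities $\pi_i$ with $\frac12I\preceq-\nabla^2\ln\pi_i\preceq2I$, with $\mathrm{KL}(\pi_i\|\gamma)\le Ca^2$, and with pairwise total variation distance at least $a/8$.

**Lemma 3.** *There are $c_1,\varepsilon_0>0$ such that, for large $d$ and $0<\varepsilon\le\varepsilon_0$, the class $\mathcal P_d$ contains at least $\exp(N^{c_1})$ densities at pairwise total variation distance at least $4\varepsilon$. Moreover, $\mathrm{KL}(\gamma\|\pi)\le Cd$ for all $\pi\in\mathcal P_d$.*

*Proof.* Take $a=32\varepsilon$ and $k'=\lfloor c_0\sqrt d/a\rfloor$. For small $\varepsilon_0$ these are admissible, and $k'\ge ck$. The bounds

$$
\ln\binom{d+k'}{k'}\le\min\big\{k'\ln(e(1+d/k')),\ d\ln(e(1+k'/d))\big\}
$$

give $\ln(1/\rho)\ge c\ln\binom{d+k'}{k'}$ in both ranges of $k'$. The function $y\mapsto\sum_{i=1}^d\ln(1+y/i)=\ln\binom{d+y}{d}$ is increasing and concave, and vanishes at zero. Hence $\ln(1/\rho)\ge c\ln N$, which gives the stated cardinality.

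Talagrand's inequality gives $\mathcal W_2(\pi_i,\gamma)\le C$. Thus $\mathbb E_{\pi_i}|x|^2\le2d$ for large $d$, and $\pi_i\in\mathcal P_d$.

For any $\pi\in\mathcal P_d$ we have $\mathcal W_2(\pi,\gamma)\le3\sqrt d$. Its score $s$ is $2$-Lipschitz, so Lemma 1 gives $\|s\|_{L^2(\gamma)}\le\sqrt{2d}+6\sqrt d$. Strong log-concavity gives [A₄] with $\mu=1/2$. Therefore $\mathrm{KL}(\gamma\|\pi)\le\mathbb E_\gamma|s+x|^2\le Cd$. ∎

**Lemma 4.** *There is an absolute constant $L_0$ such that, for large $d$, there are at least $\exp(e^{d/9})$ $L_0$-smooth densities $p$ with $\mathrm{KL}(p\|\gamma)\le3d$ and $\mathbb E_p|x|^2\le4d$, at pairwise total variation distance at least $1/5$.*

*Proof.* The Gilbert–Varshamov bound provides at least $e^{n/8}$ binary strings of length $n$ at pairwise Hamming distance at least $n/4$. We can therefore choose an even number $m\ge e^{d/8}-1$ of points $z_j\in\{\pm1\}^d$ whose open balls $B_j$ of radius $\sqrt d/2$ are disjoint.

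Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Put

$$
\psi_j(x)=3d\,\chi(|x-z_j|^2/d).
$$

This function vanishes outside $B_j$, and its Hessian is bounded by an absolute constant.

By rotation invariance, $b=\int(e^{\psi_j}-1)\gamma$ does not depend on $j$. On the cube $z_j+[-\frac14,\frac14]^d$ we have $\psi_j=3d$. This cube has Gaussian mass at least $2^{-d}(2\pi)^{-d/2}e^{-25d/32}\ge e^{-3d}$, so $b\ge1/2$.

Group the balls in pairs. A string $\xi\in\{0,1\}^{m/2}$ selects one ball from each pair and defines

$$
p_\xi=Z^{-1}\gamma\,\exp\Big(\sum_{j\text{ selected}}\psi_j\Big),\qquad Z=1+\frac{mb}{2}\ge5.
$$

These densities are $L_0$-smooth and satisfy $p_\xi\le e^{3d}\gamma$, which bounds their KL divergence. We have $|x|\le\frac32\sqrt d$ on the balls and $p_\xi\le\gamma$ elsewhere, which bounds their second moments.

Finally, choose at least $e^{m/16}$ strings at pairwise Hamming distance at least $m/8$. Their densities are at total variation distance at least $mb/(8Z)=(Z-1)/(4Z)\ge1/5$. ∎

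### A.6 Proof of Theorem 2 and Corollary 1

A flow that reaches the required accuracy before time $T$ can be continued with the zero field. We may therefore assume that it has this accuracy at time $T$.

**Part (a).** Suppose that every target in Lemma 3 is reached, and choose one flow for each. By (3), each has energy at most $Cd$. Theorem 1 applies with $\Lambda=CdLT/\varepsilon^2$.

All these flows start at $\gamma$. Two in the same class would end within total variation distance $\Lambda^{-1/2}\le\varepsilon$, so their targets would be within $3\varepsilon$. The flows therefore lie in distinct classes, and

$$
N^{c_1}\le P\,(CdLT/\varepsilon^2)^{200}.
$$

With $j=\lfloor\sqrt d\rfloor\le\min(d,k)$, we have

$$
N\ge\binom{d+k}{j}\ge(d+k)^{j/2}\ge(d/\varepsilon)^{j/4}.
$$

For large $d$ this implies $(Cd/\varepsilon^2)^{200}\le N^{c_1/2}$, uniformly in $\varepsilon$. Hence $PLT\ge N^{c_1/400}$, which is a contradiction if $c<c_1/400$.

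**Part (b).** Suppose that $\gamma$ is reached from every density in Lemma 4. The flows have energy at most $6d$, so Theorem 1 applies with $\Lambda=CdLT>50$. Any two of them satisfy

$$
\Delta(p_0,q_0)\ge\frac1{25},\qquad \Delta(p_T,q_T)\le\mathrm{TV}(p_T,q_T)\le\frac1{50}.
$$

They lie in distinct classes, so $e^{d/9}\le P(CdLT)^{200}$. This contradicts $PLT\le e^{cd}$ for small $c$ and large $d$. ∎

**Corollary 1.** Complete the square in (2), and apply [A₃] and [A₄]. For almost every $t$,

$$
D'(t)\le\min_{\mathcal F}J_t\le-\frac{1-\alpha}{2\kappa}\,\mathbb E_{p_t}|v_t|^2\le-\frac{(1-\alpha)\mu}{\kappa}\,D(t).
$$

This is the estimate of Dong et al. In both settings $\mu\ge1/2$ and $D(0)\le Cd$. By Pinsker's inequality, the required accuracy is reached by time $T=C\kappa\ln d/(1-\alpha)$. Apply Theorem 2, and decrease $c$ to absorb the factor $C\ln d$. ∎

### A.7 Proof of Theorem 3

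Translate so that $p_*$ has mean zero, which leaves $\mathcal F_1$ unchanged. Fix a time at which $\mathrm{TV}(p,p_*)>\varepsilon$, drop the index $t$, and put $V=pv$. We will find a half-space on which $V$ has a large integral.

**Moment bounds.** Assumption [A₄] implies the Poincaré inequality with constant $\mu$, and also $\mathcal W_2^2(p,p_*)\le2D(t)/\mu$ (Otto & Villani, 2000). Since $D(t)\le D(0)\le\Lambda$, we obtain $\mathbb E_p|x|^2\le6\Lambda^2$. Lemma 1 and the Lipschitz bounds on the scores give

$$
\|v\|_{L^2(p)}\le2\sqrt{Ld}+L\,\mathcal W_2(p,p_*)\le C\Lambda^2.
$$

Consequently,

$$
\int(|x|+\sqrt d)\,|V|\le C\Lambda^3,\qquad 
\|\nabla V\|_1\le\mathbb E_p\big[|v|\,|\nabla\ln p|+2L\big]\le C\Lambda^3. \tag{15}
$$

**A lower bound on $V$.** We use the Buser–Ledoux inequality (Ledoux, 2004; see De Ponti & Mondino, 2021, for nonsmooth potentials). It states that if $-\nabla^2\ln p_*\succeq-LI$ and $p_*$ has spectral gap at least $\mu$, then every integrable, locally Lipschitz $h$ satisfies

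$$
\mathbb E_{p_*}|h-\mathbb E_{p_*}h|\le C\big(\mu^{-1/2}+\sqrt L/\mu\big)\,\mathbb E_{p_*}|\nabla h|.
$$

Taking $h=p/p_*$ gives $\|V\|_1\ge c\Lambda^{-5/2}\ge\Lambda^{-3}$.

Put $\tau=\Lambda^{-7}$ and $R=\Lambda^7$. By (4) and (15),

$$
\|V-V*\varphi_\tau\|_1\le C\Lambda^{-7/2},\qquad \int_{|x|>R}|V*\varphi_\tau|\le C\Lambda^{-4}.
$$

Let $\widehat V(w)=\int e^{-iw\cdot x}V(x)\,dx$ and $Z\sim\gamma$. Fourier inversion bounds $|V*\varphi_\tau|$ everywhere by $(2\pi\tau^2)^{-d/2}\,\mathbb E|\widehat V(Z/\tau)|$. The ball of radius $R$ has volume at most $(2R)^d$, so

$$
\tfrac12\Lambda^{-3}\le\int_{|x|\le R}|V*\varphi_\tau|\le\Lambda^{14d}\,\mathbb E|\widehat V(Z/\tau)|. \tag{16}
$$

**From frequencies to half-spaces.** Let $\vartheta=\sup_S|\int_SV|$, where $S$ ranges over half-spaces. For $w\ne0$, the function $G(b)=\int_{w\cdot x>b}V$ is bounded by $\vartheta$. Integration by parts gives

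$$
\Big|\int_{|w\cdot x|\le B}e^{-iw\cdot x}V\Big|=\Big|\int_{-B}^Be^{-ib}\,dG(b)\Big|\le(2+2B)\vartheta.
$$

By (15), the rest of $\widehat V(w)$ has norm at most $C\Lambda^3|w|/B$. Thus, for $B\ge1$,

$$
\mathbb E|\widehat V(Z/\tau)|\le4B\vartheta+C\Lambda^{11}/B.
$$

Take $B=\Lambda^{14d+15}$. Then (16) yields $\vartheta\ge\Lambda^{-28d-19}\ge\Lambda^{-47d}$.

**Descent.** The indicator of a half-space $S$ is a bounded, almost everywhere limit of functions $\sigma(w\cdot x+b)$. With $a=\kappa^{-1}\int_SV$, dominated convergence gives

$$
\inf_{\mathcal F_1}J_t\le\frac\kappa2|a|^2-a\cdot\int_SV=-\frac1{2\kappa}\Big|\int_SV\Big|^2.
$$

Hence $D'(t)\le\min_{\mathcal F}J_t\le-\frac12\Lambda^{-94d-1}$ at almost every time when $\mathrm{TV}(p_t,p_*)>\varepsilon$. Since $0\le D\le\Lambda$, these times have total length at most $2\Lambda^{94d+2}<\Lambda^{100d}$. ∎

### A.8 Proof of Proposition 2

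The maps $S:X_0\mapsto X_K$ have $O(KW)$ parameters and are computed by $O(KW)$ arithmetic operations, comparisons and exponentials. They therefore form a class of size $C(KW)^4$ (Anthony & Bartlett, 1999, Theorem 8.14).

Put $M^2=8d/\varepsilon$, $\tau=\varepsilon/(4d)$ and $\delta=\varepsilon\tau/2$. By (6), the maps can be partitioned into at most $\exp(C(KW)^4d\ln(d/\varepsilon))$ classes, within each of which $\mathbb E_\gamma|[S]_M-[S']_M|\le\delta$.

Suppose that $S,S'$ lie in one class and push $\gamma$ to within $\varepsilon$ of targets $\pi,\pi'$ from Lemma 3. The law of $[S(X_0)]_M$ is within $\varepsilon+2d/M^2$ of $\pi$, and likewise for $S'$ and $\pi'$. After convolution with $\varphi_\tau$, the two clipped laws are within $\delta/\tau$ of each other. By (4) and Lemma 1, this convolution moves each target by at most $\tau d$. Therefore

$$
\mathrm{TV}(\pi,\pi')\le2\varepsilon+\frac{4d}{M^2}+\frac\delta\tau+2\tau d<4\varepsilon,
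$$

so $\pi=\pi'$. If every target were reached, we would have $N^{c_1}\le C(KW)^4d\ln(d/\varepsilon)$. As in A.6, this contradicts $KW\le N^c$ for small $c$ and large $d$. ∎
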